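# Minimal Memory for Output Synchronization under Input Disturbances and Fluctuating Coupling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many controller states per node are needed to synchronize a network whose coupling weights keep changing, under constant and sinusoidal input disturbances of known frequencies. From every initial condition, the states must stay bounded and each system must be left with exactly the average disturbance. We consider continuous-time real-analytic controllers whose neighbor terms enter as a weighted sum, and a class of minimum-phase systems that includes Goodwin oscillators. With constant weights, one internal model per node suffices. We prove that, under arbitrarily small and infrequent weight changes, a star with $\Delta$ leaves needs on the order of $\sqrt\Delta$ states at some node. We design a controller that attains this order on every known graph with a spanning tree of maximum degree $\Delta$. For linear systems and controllers, the optimal number of internal models per node equals the least such degree, up to an additive constant, on every connected graph. The same laws hold for dynamic average consensus.

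## I. Introduction

Incremental passivity explains why many identical oscillators synchronize under diffusive coupling [2]. Unequal input disturbances destroy this synchrony, and the internal model principle [3] can restore it. Bürger and De Persis [4] placed an internal model on every edge. Bai and Shafi [1] showed that one model per node is enough, so that local memory need not grow with the network. Their controller may start from any state, and it leaves each system with the average disturbance. They left a performance comparison of the two architectures for later work.

The same architectures appear in dynamic average consensus (DAC) [7]. The estimators of [5], [6] need no initialization, but each change of the graph causes a new transient. The estimator of [8] tolerates switching, but its initial states must have a prescribed sum. References [9], [10] handle lost messages by storing a state for each neighbor, and [11] obtains exact, robust tracking through discontinuous feedback. The lower bound of [12] concerns the running time of averaging with one state per node. We know of no earlier determination of the memory needed for exact convergence from arbitrary initial states under changing weights.

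In this paper, we determine that memory for continuous-time analytic designs with additive coupling. Let $n$ be the order of the disturbance model, which we regard as fixed, and let $\Delta^*$ be the least maximum degree of a spanning tree. For the systems of Assumption 1 below, and for DAC, we obtain the following.

| Weights | Design | Optimal number of states per node |
|---|---|---|
| Constant | Linear controller [1], [6] | $O(1)$ |
| Fluctuating | Linear closed loop | $n\Delta^*+O(1)$ on every connected graph |
| Fluctuating | Analytic closed loop | $O(\sqrt{\Delta^*})$ on every connected graph, $\Theta(\sqrt{\Delta^*})$ on stars |

Thus the bounded memory of [1] cannot be retained under fluctuating weights by any design in this class, even one tailored to the graph. Among linear designs, internal models on the edges of a best spanning tree are essentially optimal. Nonlinear designs can be quadratically smaller.

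The lower bounds splice two correct steady states into an incorrect one. This is the cut-and-paste argument of communication complexity [13], with a dimension count in the spirit of [14]. The difficulty is that a nonlinear steady state may keep moving and carry information through its motion. Our controller exploits that possibility. It borrows coefficient headers from network coding [15], and a square arrangement of the data familiar from protocols such as that of [16].

Section II reviews the case of constant weights. Section III states and proves the main results, and Section IV applies them to Goodwin oscillators. Section V treats DAC estimators, and Section VI concludes.

*Notation:* The graph $\mathcal G$ is undirected and connected, with $N\ge2$ nodes and edge set $E$. Its Laplacian for the weights $a_{ij}=a_{ji}$ is $L$, and $\mu_2$ is the second smallest Laplacian eigenvalue for unit weights. We put $\Pi=I_N-\frac1N1_N1_N^T$. The symbols $\bar\phi,\bar\xi,\bar\psi$ denote averages over the nodes. Analytic means real analytic, and $Xf$ is the derivative of $f$ along the vector field $X$.

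## II. Output synchronization with constant weights

Consider $N$ identical systems with scalar input $u_i$, scalar output $y_i$ and state $(y_i,z_i)\in\mathbb R^\nu$:

$$\dot y_i=f_1(y_i,z_i)+u_i,\qquad \dot z_i=f_2(y_i,z_i).\tag{1}$$

**Assumption 1.** The maps $f_1,f_2$ are analytic and globally Lipschitz, bounded inputs produce bounded states, and for some $P\succ0$,

$$(z-z')^TP\,[f_2(y,z)-f_2(y,z')]\le-|z-z'|^2\quad\text{for all }y,z,z'.$$

Such systems are incrementally output-feedback passive, with storage function $\frac12\delta y^2+\delta z^TP\,\delta z$. The input is the sum of a control $\bar u_i$ and a disturbance:

$$u_i=\bar u_i+\phi_i,\qquad \dot\xi_i=A\xi_i,\qquad \phi_i=C\xi_i,\tag{2}$$

where $\xi_i\in\mathbb R^n$, $A=-A^T$, and $(A,C)$ is observable. The objective is that, from every initial condition,

$$\text{all states are bounded},\qquad y_i-y_j\to0,\qquad u_i-\bar\phi\to0.\tag{3}$$

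The last condition selects the control of least Euclidean norm that equalizes the inputs. It also removes the disturbances entirely when they sum to zero.

The controller of [1], with $(A,B^T)$ observable, is

$$\bar u=-\kappa Ly-L\eta,\qquad \dot\zeta_i=A\zeta_i+B(Ly)_i,\qquad \eta_i=B^T\zeta_i.\tag{4}$$

For constant positive weights and large $\kappa$, it achieves (3) with $n$ states per node. Indeed, the storage function in [1] bounds $\zeta$ and $Ly$, and hence all states. Theorem 1 of [1] then gives synchronization. Assumption 1 and Barbalat's lemma give $u_i-u_j\to0$, and $1_N^T\bar u=0$.

*Example 1: Goodwin oscillators.* The model simulated in [1],

$$\dot y=-\tfrac12y+\frac1{1+z_2^{20}}+u,\qquad \dot z_1=\tfrac12(y-z_1),\qquad \dot z_2=\tfrac12(z_1-z_2),$$

satisfies Assumption 1. Its linear part is a stable cascade, and its nonlinearity is analytic, bounded and Lipschitz. □

*Example 2: A fluctuating weight.* Apply (4) to two oscillators with constant disturbances $\phi_1\ne\phi_2$, $B=1$, and weight $a(t)$. Objective (3) forces $a(t)(\zeta_1-\zeta_2)\to(\phi_1-\phi_2)/2$. Since $\zeta$ is continuous, this is impossible if $a$ keeps jumping between two values, however close they are. □

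The next section determines the memory needed to repair this failure.

## III. Main result

### A. Problem statement and theorems

Let $\chi_i$ collect the system and controller states of node $i$. It lies in an analytic manifold, so phase variables are allowed. With $p_i=(\chi_i,\xi_i)$, we consider closed loops

$$\begin{aligned}\dot\chi_i&=F_i(p_i)+\sum_{j:(i,j)\in E}a_{ij}(t)X_{ij}(p_i,p_j),\\ o_i&=H_i(p_i)+\sum_{j:(i,j)\in E}a_{ij}(t)H_{ij}(p_i,p_j),\end{aligned}\tag{5}$$

where all maps are analytic. For synchronization, the regulated signal is $o_i=u_i$. The maps may differ between nodes and between edges, and may be designed with full knowledge of $\mathcal G$.

We call (5) *linear* if its state spaces and maps are linear. Its *memory* is $m=\max_i\dim\chi_i\ge1$. It is *exact* for a set of weight signals if, for each signal and each initial condition, the solution stays in a compact set and $o_i-\bar\phi\to0$ for all $i$.

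A *jittered schedule* is specified by weight vectors $a^1,\dots,a^R$ whose affine hull is $\mathbb R^E$, and by numbers $0<\tau_1<\tau_2$. It consists of all signals that run cyclically through these vectors, starting from any of them, and hold each for an arbitrary time in $(\tau_1,\tau_2)$. One may take, for instance, a nominal vector together with its perturbations on one edge at a time. The perturbations may be arbitrarily small and $\tau_1$ arbitrarily large.

**Theorem 1.** *Suppose that (5) is exact for some jittered schedule. Let $S$ be a nonempty set of nodes whose removal leaves $K$ components, each with at most $N_0$ nodes.*

*(a) The memory satisfies*

$$(m+1)(m+n+1)\ge\frac{nK}{4N_0|S|}.\tag{6}$$

*(b) If (5) is linear, then $m|S|+1\ge nK$. Consequently $m>n(\Delta^*-3)$.*

**Theorem 2.** *Let Assumption 1 hold, and let $\mathcal G$ and $0<\underline a<\bar a$ be given. There is an analytic controller with at most $10n\lceil\sqrt{\Delta^*}\rceil$ states per node, and a linear controller with at most $n(\Delta^*+2)$ states per node, with the following properties. Each uses only relative outputs and the controller states of the node and its neighbors, and gives a closed loop of the form (5). Each achieves (3), with exponential convergence, for all piecewise continuous weights in $[\underline a,\bar a]$.*

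The weight signals in Theorem 2 include a jittered schedule. Taking $S$ to be the center of a star gives the first claim below, and Theorem 1(b) gives the second.

**Corollary 1.** *Fix a system satisfying Assumption 1, the pair $(A,C)$, and $0<\underline a<\bar a$. Consider closed loops (5) that achieve (3) for all piecewise continuous weights in $[\underline a,\bar a]$. On the star with $\Delta$ leaves, their least memory is $\Theta(\sqrt\Delta)$. If the system and the controller are linear, the least memory is $n\Delta^*+O(1)$, uniformly over all connected graphs.*

### B. Steady states

We begin the proof of Theorem 1. At one node $i_0\in S$, append the state $\dot h=-h+o_{i_0}$. This preserves the form (5), boundedness and linearity. The combined state $\chi_S$ of the nodes in $S$ now has dimension

$$M\le m|S|+1.$$

Put $\tilde C=C(A+I)^{-1}$ and $\tilde h=h-\tilde C\bar\xi$. Exactness gives $\tilde h\to0$. The pair $(A,\tilde C)$ is observable, and $e^{At}$ returns arbitrarily close to $I$ at arbitrarily large times. Therefore

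$$\tilde Ce^{At}x\to0\quad\text{only if}\quad x=0.\tag{7}$$

Write the dynamics of $p=(p_1,\dots,p_N)$ as $\dot p=F+\sum_ea_eX_e$. The field $F$ acts on each node separately. The field $X_e$ involves only the two ends of $e$ and does not move $\xi$.

Let $Z$ be the common zero set of $\tilde h$ and all its iterated derivatives along $F$ and the $X_e$. By analyticity, $Z$ is invariant under the local flows of these fields (cf. [17]).

The fields $G_s=F+\sum_ea^s_eX_e$ are forward complete, by exactness. For $\mathbf t\in[0,\infty)^{jR}$, let $\Phi_{\mathbf t}$ be the map obtained by following $G_1,\dots,G_R$ through $j$ cycles with the durations $\mathbf t$. Call $\mathbf t$ *admissible* if all its entries lie in $(\tau_1,\tau_2)$.

**Lemma 1.** *The projection $\xi:Z\to\mathbb R^{nN}$ is onto.*

*Proof.* The function

$$\Lambda(p)=\sup_{\mathbf t\text{ admissible}}\min\{1,|\tilde h(\Phi_{\mathbf t}(p))|\}$$

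is lower semicontinuous. Start from any $p^0$ and build a weight signal inductively. From $p^k$, apply an admissible list that attains at least $\Lambda(p^k)/2$. Then apply a further admissible list that ends at a time $T_{k+1}$ with $\|e^{AT_{k+1}}-I\|\le1/(k+1)$. This is possible because every sufficiently large number is the total duration of an admissible list. Let $p^{k+1}$ be the state at $T_{k+1}$.

The resulting signal belongs to the schedule. Hence $\Lambda(p^k)\to0$, and $(p^k)$ has a limit point $p^*$. This point satisfies $\Lambda(p^*)=0$ and $\xi(p^*)=\xi(p^0)$.

The analytic function $\mathbf t\mapsto\tilde h(\Phi_{\mathbf t}(p^*))$ vanishes on an open box, and so on the whole orthant. Every word in the $G_s$ is a subsequence of the cyclic sequence. Differentiation at $\mathbf t=0$ therefore shows that all iterated derivatives of $\tilde h$ along the $G_s$ vanish at $p^*$. By the affine hull condition, $F$ and the $X_e$ are linear combinations of the $G_s$. Thus $p^*\in Z$. ∎

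Let $V_1,\dots,V_K$ be the components of $\mathcal G-S$, and mark one node in each. Let $E_k$ be the set of edges that meet $V_k$. These edge sets are disjoint.

### C. Proof of Theorem 1(a)

*Step 1: A generic steady state.* The common zero set of any family of analytic functions is a countable union of submanifolds. To see this, note that on a connected manifold either all the functions vanish identically, or the zeros of one of them are covered by countably many analytic hypersurfaces. Then use induction on the dimension.

By Lemma 1 and Sard's theorem, $\xi$ is a submersion at some point of one of the submanifolds that make up $Z$. Hence there is a *section*, by which we mean a continuous right inverse of $\xi:Z\to\mathbb R^{nN}$ on an open set. Let $Z^*$ be the union of the images of all sections. The local flows of $F$ and the $X_e$ preserve $Z$ and act on $\xi$ by invertible linear maps, so they preserve $Z^*$.

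Let $v_e(p)$ be the $\chi_S$-component of $X_e(p)$. Choose $p^\circ\in Z^*$ to maximize

$$\sum_{E'\subseteq E}\operatorname{rank}\{v_e(p):e\in E'\}.$$

Take a neighborhood $U$ of $p^\circ$, a product of coordinate neighborhoods of the nodes, on which none of these ranks is smaller than at $p^\circ$. On $Y=Z^*\cap U$ every rank is then constant. Moreover, if an analytic function vanishes on $Y$, so do its derivatives along $F$ and the $X_e$.

*Step 2: Most components act redundantly on $S$.* For $J\subseteq\{1,\dots,K\}$, let

$$W_J=\operatorname{span}\{v_e(p^\circ):e\in E_k,\ k\in J\}.$$

Choose $J$ to minimize $3\dim W_J-|J|$, and put $D=\dim W_J$. Comparison with the full index set gives $K-|J|\le3(M-D)$.

We use the deficiency form of Rado's theorem [18]. Given finite sets of vectors $\mathcal T_k$, $k\in J$, the largest linearly independent family that takes at most one vector from each set has size

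$$\min_{J'\subseteq J}\Big(\operatorname{rank}\bigcup_{k\in J'}\mathcal T_k+|J\setminus J'|\Big).$$

Let $\mathcal T_k\subset W_J^3$ consist of $(v,0,0)$, $(0,v,0)$ and $(0,0,v)$ for $v=v_e(p^\circ)$, $e\in E_k$. The rank in the formula is $3\dim W_{J'}$, so the minimum is $3D$ by the choice of $J$.

We obtain three sets of edges $B_1,B_2,B_3$, each giving a basis of $W_J$. Their $3D$ edges belong to distinct components indexed by $J$.

Call a component *key* if it is outside $J$ or contributes an edge to $B_1$. Call it *free* otherwise. There are at most $3M$ key components. Let $\pi(p)$ list the coordinates $p_i$ of all nodes in $S$ and in the key components. Then

$$\dim\pi\le M+n|S|+3MN_0(m+n)\le4N_0|S|(m+1)(m+n+1).\tag{8}$$

Suppose that (6) fails. Then $nK>\dim\pi$, and in particular a free component exists.

*Step 3: An invariant ideal.* For free $k$, let $I_k$ be the set of analytic functions on $U$ that vanish on $Y$ and depend only on $(\pi,p_{V_k})$. Let $\mathcal I$ be the ideal generated by all the $I_k$ in the ring of analytic functions on $U$. We claim that

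$$F\mathcal I\subseteq\mathcal I,\qquad X_e\mathcal I\subseteq\mathcal I\quad\text{for all }e.\tag{9}$$

It suffices to differentiate a generator $f\in I_k$. By Step 1, $Ff\in I_k$. Likewise $X_ef\in I_k$, unless $e\in E_l$ for a free $l\ne k$.

In that remaining case $X_ef=\partial f\cdot v_e$, where $\partial f$ is the gradient with respect to $\chi_S$. The vectors $v_b$, $b\in B_1$, are independent on $U$ and depend only on $\pi$. Orthogonal projection onto their span gives

$$v_e=\sum_{b\in B_1}\alpha_bv_b+v_e^\perp,$$

with $\alpha_b$ and $v_e^\perp$ analytic in $(\pi,p_{V_l})$. Since the ranks are constant on $Y$, the vector $v_e^\perp$ vanishes there. Its entries therefore lie in $I_l$.

It remains to show that $\partial f\cdot v_b\in I_k$ for $b\in B_1$. This function depends only on $(\pi,p_{V_k})$. At least one of $B_2,B_3$ has no edge in $E_k$. Each edge $b'$ of that set belongs to a free component other than $V_k$, so

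$$\partial f\cdot v_{b'}=X_{b'}f=0\quad\text{on }Y.$$

At each point of $Y$, the vector $v_b$ lies in the span of these $v_{b'}$. Thus $\partial f\cdot v_b$ vanishes on $Y$, which proves (9).

*Step 4: Splicing.* Take a section through $p^\circ$ with values in $U$, and vary only the disturbance states of the $K$ marked nodes. Since $nK>\dim\pi$, invariance of domain shows that $\pi$ is not injective on this family. Hence there are $p',p''\in Y$ with $\pi(p')=\pi(p'')$ whose disturbance states differ at the marked node of some $V_k$. That component must be free.

Let $q\in U$ agree with $p''$ on $V_k$ and with $p'$ elsewhere. Every generator of $\mathcal I$ has the same value at $q$ as at $p'$ or at $p''$. So $\mathcal I$ vanishes at $q$, whereas $\bar\xi(q)\ne\bar\xi(p')$.

The function $F^jh$ depends only on $p_S$ and equals $\tilde CA^j\bar\xi$ on $Z$. The function $X_eF^jh=X_eF^j\tilde h$ vanishes on $Z$ and involves only $S$ and at most one component, so it lies in $\mathcal I$. Induction with (9) now gives

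$$G_{s_1}\cdots G_{s_j}h-F^jh\in\mathcal I.$$

Consequently $G_{s_1}\cdots G_{s_j}h(q)=F^jh(p')=\tilde CA^j\bar\xi(p')$ for every word.

It follows that $h(\Phi_{\mathbf t}(q))$ and $\tilde Ce^{A(t_1+t_2+\cdots)}\bar\xi(p')$ have the same Taylor series at $\mathbf t=0$. They therefore agree on the whole orthant. Along a signal of the schedule, the solution from $q$ satisfies

$$\tilde h(t)=\tilde Ce^{At}\big(\bar\xi(p')-\bar\xi(q)\big).$$

By (7), this does not tend to zero, which contradicts exactness. ∎

### D. Proof of Theorem 1(b)

Now $Z$ is a linear subspace. Suppose that $nK>M$. By Lemma 1, there is $p\in Z$ with $\chi_S=0$ whose disturbance state is nonzero and supported on the marked nodes. Choose a component $V_k$ on which that state is nonzero.

Write $q^{(k)}$ for the vector that equals $q$ on $V_k$ and is zero elsewhere. Define

$$Z_0=\{q\in Z:\xi(q)=0\},\qquad Z_1=\{q^{(k)}:q\in Z,\ q_S=0\}.$$

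The space $Z_0$ is invariant under $F$ and all $X_e$. For $q\in Z$ with $q_S=0$, we have $Fq^{(k)}=(Fq)^{(k)}\in Z_1$. Also, $X_eq^{(k)}=X_eq\in Z_0$ if $e\in E_k$, and $X_eq^{(k)}=0$ otherwise.

Thus $Z_0+Z_1$ is invariant, and $h$ vanishes on it. The solution from $p^{(k)}$ has $h\equiv0$ and $\bar\xi(0)\neq0$. By (7), this contradicts exactness. Hence $nK\le m|S|+1$.

Win's theorem [19] states that, for an integer $\Delta\ge3$, a connected graph has a spanning tree of maximum degree at most $\Delta$ if deleting any set $S$ leaves at most $(\Delta-2)|S|+2$ components. We have verified this condition for $\Delta=\lceil m/n\rceil+2$. Therefore $\Delta^*<m/n+3$. ∎

### E. Summing K signals with O(√K) states

We turn to the upper bound. With Section V in mind, we allow links to be switched off. A piecewise continuous weight is *persistent* if, for fixed $\bar a,\tau>0$,

$$0\le a(t)\le\bar a,\qquad \int_t^{t+\tau}a\ge1\quad\text{for all }t.\tag{10}$$

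We extend weights by the value $\bar a$ to $t<0$. For $\mathbb R^n$-valued signals, write $\mathcal D=\frac{d}{dt}-A$.

Consider a parent node with $K$ children, where child $j$ holds a signal $b_j(t)\in\mathbb R^n$ and is joined to the parent with weight $a_j$. The *linear module* estimates $\sum_jb_j$ by

$$\mathcal D\sigma_j=a_j(b_j-\sigma_j),\qquad \sigma=\textstyle\sum_j\sigma_j.\tag{11}$$

It uses $nK$ states at the parent. We now construct a smaller module.

Let $d=\lceil\sqrt K\rceil$, so that $d\le K\le d^2\le2K$. Distribute the labels $(k,l)\in\{1,\dots,d\}^2$ so that each child has one or two. Let $b_{kl}$ be the child's signal for its first label and zero for its second. Let $a_{kl}$ be that child's weight. In addition, put one child in charge of each column $l$, using distinct children. From now on, $a_l$ denotes the weight of that child.

The parent runs a clock $\dot\theta=1$ on $\mathbb R/T\mathbb Z$ and uses pulses $g_1(\theta),\dots,g_d(\theta)\ge0$. For a weight $a$, define

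$$q_l[a](t)=\int_{-\infty}^te^{-(t-t')}a(t')g_l(\theta(t'))\,dt'.$$

Consider matrices with entries $\Theta_{lj}=\int a'g_l\,q_j[a]\,dt$, integrated over a clock period that starts at $\theta=0$. The persistent weights $a,a'$ may differ from entry to entry. We choose the pulses so that every such matrix satisfies

$$\Theta_{ll}-\sum_{j\ne l}\Theta_{lj}\ge\gamma:=\tfrac12e^{-2\tau}\quad\text{for all }l.\tag{12}$$

This can be arranged as follows. If $g_l\ge1$ on a subinterval of $[0,T]$ of length $2\tau$, then $q_l[a]\ge e^{-2\tau}$ on its second half, so $\Theta_{ll}\ge e^{-2\tau}$. Also, $0\le\Theta_{lj}\le\bar a^2\int g_lq_j[1]$.

Take equally spaced translates of one compactly supported continuous bump that equals $2$ on an interval of length $2\tau$. The off-diagonal bounds tend to zero as $T\to\infty$. Fix a large $T$, and approximate the bumps uniformly by nonnegative trigonometric polynomials. The resulting pulses are analytic and satisfy (12).

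In the *nonlinear module*, the parent runs

$$\begin{aligned}\dot s_l&=-s_l+a_lg_l,\\ \mathcal Dw_k&=-w_k+\textstyle\sum_la_lg_lc_{kl},\\ \mathcal Dr_k&=-r_k+\textstyle\sum_la_{kl}g_l\,(b_{kl}-\hat c^{kl}_l),\\ \mathcal D\sigma_l&=a_l\big(\textstyle\sum_kc_{kl}-\sigma_l\big),\end{aligned}\tag{13}$$

and outputs $\sigma=\sum_l\sigma_l$. The child with label $(k,l)$ and the child in charge of column $l$ run, respectively,

$$\begin{aligned}\mathcal D\hat c^{kl}_j&=a_{kl}s_j\big(w_k-\textstyle\sum_{j'}s_{j'}\hat c^{kl}_{j'}\big),&&j=1,\dots,d,\\ \mathcal Dc_{kl}&=\varepsilon a_lg_lr_k,&&k=1,\dots,d.\end{aligned}\tag{14}$$

The $s_l$ are scalars, and the other variables in (13) and (14) lie in $\mathbb R^n$.

The array $c$ is a copy of the data, stored by columns. The parent holds only a changing mixture $w$ of the columns, together with the mixing coefficients $s$. The weights distort $w$ and $s$ in the same way. Each child can therefore learn its own row of $c$ and report an error in its entry through $r$.

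For the estimates, put $\|f\|=\sup_{t_0\le t\le t_1}e^{\beta t}|f(t)|$. The symbol "const" denotes a number that may depend on the solution but not on $t_1$. We write $\|f\|\lesssim\|g\|$ if $\|f\|\le\Gamma\|g\|+\text{const}$ for all sufficiently small $\beta>0$. Both $\Gamma$ and the allowed range of $\beta$ must be independent of the solution, the weights and $t_1$, and $\Gamma$ must be independent of $\beta$.

**Lemma 2.** *Assume (10), and fix $\varepsilon>0$ sufficiently small. For either module there is an error vector $\mathcal E$ such that, for $t_0$ large enough depending on the initial state,*

$$\|\mathcal E\|\lesssim\|\mathcal Db\|.$$

*For $t\ge t_0$, the signals $\sigma-\sum_jb_j$ and $\mathcal D\sigma$ are bounded by a fixed multiple of $|\mathcal E|$. All module states are bounded if $\mathcal E$ and $b$ are.*

*Proof.* Multiply every $\mathbb R^n$-valued variable by the orthogonal matrix $e^{-At}$. This turns $\mathcal D$ into $d/dt$ and decouples the $n$ components, so we may take $n=1$ and $A=0$. For (11), take $\mathcal E_j=\sigma_j-b_j$ and use (10).

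For the nonlinear module, let $\mathcal E$ consist of

$$\tilde c_{kl}=c_{kl}-b_{kl},\qquad \tilde w_k=w_k-s^Tc_k,\qquad \rho^{kl}=\hat c^{kl}-c_k,$$

$$\tilde r_k=r_k+\sum_lq_l[a_{kl}]\tilde c_{kl},\qquad \tilde\sigma_l=\sigma_l-\sum_kc_{kl},$$

where $c_k=(c_{k1},\dots,c_{kd})^T$. The last two assertions follow from these definitions. Differentiation gives

$$\begin{aligned}\dot{\tilde w}_k&=-\tilde w_k-s^T\dot c_k,\\ \dot\rho^{kl}&=-a_{kl}ss^T\rho^{kl}+a_{kl}s\tilde w_k-\dot c_k,\\ \dot{\tilde r}_k&=-\tilde r_k-\textstyle\sum_la_{kl}g_l\rho^{kl}_l+\sum_lq_l[a_{kl}](\dot c_{kl}-\dot b_{kl}),\\ \dot{\tilde\sigma}_l&=-a_l\tilde\sigma_l-\textstyle\sum_k\dot c_{kl},\end{aligned}\tag{15}$$

and

$$\dot{\tilde c}_{kl}=-\varepsilon a_lg_l\sum_jq_j[a_{kj}]\tilde c_{kj}+\varepsilon a_lg_l\tilde r_k-\dot b_{kl}.\tag{16}$$

We have $s_l-q_l[a_l]=O(e^{-t})$. Choose $t_0$ so that thereafter $s$ has a fixed bound and, on every clock period, the matrix $\int a_{kl}\,gs^T$ is row diagonally dominant with margin $\gamma/2$. This is possible by (12). For every vector $x$, we then have

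$$\Big|\int a_{kl}\,g\,s^Tx\Big|_\infty\ge\frac\gamma2|x|_\infty.$$

By Cauchy–Schwarz, $\int a_{kl}ss^T\succeq\gamma'I$ on every period, for a fixed $\gamma'>0$.

A system $\dot\rho=-\varphi\varphi^T\rho$ with a bounded, persistently exciting regressor $\varphi$ is exponentially stable, with constants determined by the bound and the excitation [20, Sec. 2.5]. Apply this with $\varphi=\sqrt{a_{kl}}\,s$. Then (15) is a cascade of uniformly exponentially stable systems driven by $\dot c$ and $\dot b$. By (14), $|\dot c|=O(\varepsilon)(|\tilde c|+|\tilde r|)$. Hence

$$\|(\tilde w,\rho,\tilde r,\tilde\sigma)\|\le\Gamma_1\varepsilon(\|\tilde c\|+\|\tilde r\|)+\Gamma_1\|\dot b\|+\text{const},\tag{17}$$

with $\Gamma_1$ independent of $\varepsilon$.

For each $k$, the transition matrix of the homogeneous part of (16) over a period is $I-\varepsilon\Theta+O(\varepsilon^2)$, where $\Theta$ satisfies (12). For small $\varepsilon$, its $\infty$-norm is at most $1-\varepsilon\gamma/2$. For $\beta\le\varepsilon\gamma/(4T)$, variation of constants gives

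$$\|\tilde c\|\le\Gamma_2\|\tilde r\|+\frac{\Gamma_2}{\varepsilon}\|\dot b\|+\text{const},\tag{18}$$

with $\Gamma_2$ independent of $\varepsilon$. Choose $\varepsilon$ so that also $\Gamma_1\varepsilon(\Gamma_2+1)\le\frac12$. Substituting (18) into (17) proves the lemma. ∎

### F. Proof of Theorem 2

Take a spanning tree of maximum degree $\Delta^*$, rooted at node 1. Every node with children runs a module, linear or nonlinear according to the controller sought. Node $i$ also has states $\psi_i,\hat\psi_i\in\mathbb R^n$. The signal it offers to its parent is $b_i=\psi_i+\sigma^{(i)}$, where $\sigma^{(i)}$ is its module output, or zero if it has no children.

Applying Lemma 2 from the leaves to the root gives

$$\|\mathcal E\|+\|b_1/N-\bar\psi\|\lesssim\|\mathcal D\psi\|,\tag{19}$$

where $\mathcal E$ now collects all module errors. The estimate is passed back down the tree by

$$\mathcal D\hat\psi_1=\lambda(b_1/N-\hat\psi_1),\qquad \mathcal D\hat\psi_i=a_{ij}(\hat\psi_j-\hat\psi_i),\tag{20}$$

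where $j$ is the parent of $i$. The control law is

$$v=-\kappa L(t)y,\qquad \mathcal D\psi_i=C^Tv_i,\qquad \bar u_i=v_i+C(\psi_i-\hat\psi_i).\tag{21}$$

The closed loop has the form (5). With linear modules, a node has at most $n(\Delta^*+2)$ controller states. With nonlinear modules and $d=\lceil\sqrt{\Delta^*}\rceil$, it has at most $1+d+3nd$ states as a parent, $3nd$ as a child, and $2n$ others. The total is at most $10nd$. Solutions exist for all time, since $\theta$ and $s$ are bounded and the remaining equations are globally Lipschitz in the remaining states.

We first choose $\kappa$. Following a standard change of variables in output regulation [21], put

$$\eta_i=\xi_i+\psi_i-\hat\psi_i,\qquad \omega_i=\eta_i-C^Ty_i.$$

Then $u_i=v_i+C\eta_i$, and

$$\begin{aligned}\dot y_i&=f_1(y_i,z_i)+C\omega_i+CC^Ty_i+v_i,\\ \dot\omega_i&=(A-C^TC)(\omega_i+C^Ty_i)-C^Tf_1(y_i,z_i)-\mathcal D\hat\psi_i.\end{aligned}$$

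The matrix $A_0=A-C^TC$ is Hurwitz. Let $Q\succ0$ solve $QA_0+A_0^TQ=-2I$. With $\delta$ denoting the difference between nodes $i$ and $j$, define

$$V=\tfrac12|\Pi y|^2+\sum_{i<j}\big(\delta\omega^TQ\,\delta\omega+\varrho\,\delta z^TP\,\delta z\big).$$

For large fixed $\varrho$, Assumption 1 and Young's inequality give

$$\dot V\le-(\kappa\underline a\mu_2-\Gamma_3)|\Pi y|^2-\tfrac12\sum_{i<j}(|\delta\omega|^2+|\delta z|^2)+\Gamma_3|\mathcal D\hat\psi|^2,\tag{22}$$

with $\Gamma_3$ independent of $\kappa$. Fix $\kappa$ with $\kappa\underline a\mu_2>\Gamma_3$. Then

$$\|\mathcal D\psi\|\lesssim\|\sqrt V\|\lesssim\|\mathcal D\hat\psi\|.\tag{23}$$

We next choose $\lambda$. Since $1_N^Tv=0$, we have $\mathcal D\bar\psi=0$. With $\beta=\lambda/2$, the first equation of (20) yields

$$\|\hat\psi_1-\bar\psi\|\le2\|b_1/N-\bar\psi\|+\text{const},\qquad \|\mathcal D\hat\psi_1\|\le3\lambda\|b_1/N-\bar\psi\|+\text{const}.\tag{24}$$

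For a child $i$ of $j$, we have $\mathcal D(\hat\psi_j-\hat\psi_i)=-a_{ij}(\hat\psi_j-\hat\psi_i)+\mathcal D\hat\psi_j$. Hence

$$\|\mathcal D\hat\psi_i\|\lesssim\|\hat\psi_j-\hat\psi_i\|\lesssim\|\mathcal D\hat\psi_j\|.\tag{25}$$

Combining (19) and (23)–(25), we obtain

$$\|\mathcal D\hat\psi\|\le\Gamma_4\lambda\|\mathcal D\hat\psi\|+\text{const},$$

where $\Gamma_4$ is independent of small $\lambda$. Fix such a $\lambda$ with $\Gamma_4\lambda<1$. All the weighted norms above are then bounded uniformly in $t_1$.

Thus $V$, $v$, $\mathcal E$ and $\hat\psi_i-\bar\psi$ decay exponentially. So do $y_i-y_j$, $\eta_i-\eta_j$ and $\frac1N\sum_i\eta_i-\bar\xi$. It follows that $u_i-\bar\phi\to0$ exponentially.

Finally, $\psi$ is bounded because $v$ is integrable. Hence $\hat\psi$ is bounded, and so are the module states, by Lemma 2. The system states are bounded because $u$ is. ∎

## IV. Motivating example revisited

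Place the oscillators of Example 1 on a star with $\Delta$ leaves. Let the disturbances be constant and let the weights vary in $[1,1.01]$. If each node has at most $m_c$ controller states, then (6) gives

$$(m_c+4)(m_c+5)\ge\Delta/4.$$

For $\Delta=10^4$, every design of the form (5) needs at least 46 controller states at some node, and 1000 suffice. Storing one internal model per neighbor takes $10^4$ states at the center. With constant weights, a single state is enough.

Bounded memory becomes possible again if either of two requirements is dropped.

*1) Prescribed initialization.* Use (21) alone, with $\hat\psi\equiv0$. By (22) the outputs synchronize, and $u_i-\bar\phi-Ce^{At}\bar\psi(0)\to0$. This takes $n$ states per node, but any error in the condition $\bar\psi(0)=0$ persists forever.

*2) Following a leader.* Omit the modules and replace $b_1/N$ in (20) by $\psi_1$. Put $\psi^*=\bar\psi+\bar\xi-\xi_1$. Then $\mathcal D\psi^*=0$, and

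$$\psi_1-\psi^*=\frac1N\sum_j\big(\eta_1-\eta_j+\hat\psi_1-\hat\psi_j\big).$$

By (23) and (25), $\|\psi_1-\psi^*\|\lesssim\|\mathcal D\hat\psi\|$. The proof of Theorem 2 applies with $\psi^*$ in place of $\bar\psi$ and gives $u_i-\phi_1\to0$. This takes $2n$ states per node, but every system inherits the full disturbance of node 1.

## V. Design of dynamic average consensus estimators

In the DAC problem, node $i$ measures $\phi_i$, and $o_i$ is its estimate of $\bar\phi$. Theorem 1 makes no use of (1), so it applies to estimators as it stands. The matching upper bounds now hold even for intermittent links.

**Theorem 3.** *Let $\mathcal G$, $\bar a$ and $\tau$ be given. There are estimators of the form (5) that are exact for all weights satisfying (10): an analytic one with memory at most $10n\lceil\sqrt{\Delta^*}\rceil$, and a linear one with memory at most $n(\Delta^*+2)$. Conversely, an estimator (5) that is exact for some jittered schedule has $m\ge\frac12\sqrt{n\Delta}-n-1$ on the star with $\Delta$ leaves. If it is linear, it has $m>n(\Delta^*-3)$ on every connected graph.*

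*Proof.* The lower bounds follow from Theorem 1. For the upper bounds, use the modules and (20) with $\lambda=1$. Replace (21) by

$$\mathcal D\psi_i=C^T(\phi_i-C\psi_i),\qquad o_i=C\hat\psi_i.$$

Since $A-C^TC$ is Hurwitz, $\psi_i-\xi_i$ and $\mathcal D\psi_i$ decay exponentially. By (19), so do $\mathcal E$ and $b_1/N-\bar\xi$. In the variables $\hat\psi_i-\bar\xi$, the system (20) is an exponentially stable cascade driven by $b_1/N-\bar\xi$. Hence $o_i-\bar\phi\to0$, and all states are bounded. ∎

A useful special case is the schedule formed by the zero vector and the unit vectors of $\mathbb R^E$. Here the links take turns, with timing jitter, and (10) holds for a suitable $\tau$.

For this schedule the additive form of (5) is no restriction. Suppose that idle nodes evolve on their own, and that the two ends of the active link follow any analytic differential equation in their joint state. We then take $X_e$ to be the difference between the active and idle fields. So no analytic continuous-time estimator for this schedule is exact on all stars with bounded memory.

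## VI. Conclusions

We have determined the memory cost of leaving every system with the average disturbance, from arbitrary initial states, under fluctuating weights. For linear closed loops it is $n\Delta^*+O(1)$ on every connected graph. For analytic closed loops with additive coupling and fixed $n$, its worst-case order is $\sqrt{\Delta^*}$. The same laws govern DAC estimators.

The lower bounds do not cover discontinuous, hybrid or smooth nonanalytic controllers. The constructions use a known spanning tree and known weight bounds, and we have not optimized their convergence rates. It remains open whether the square-root lower bound holds on graphs whose separators leave large components, and how the nonlinear optimum depends on $n$.
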